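# Hiding a void from static loading experiments: shell eversion meets polynomials on ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear elasticity, one static experiment reveals any smooth void, and Mowlavi and Kamrin have asserted that the same is true in finite elasticity. We show that this fails in three dimensions, even for arbitrarily weak loads. Consider any bounded Lipschitz body made of a homogeneous isotropic material, compressible or incompressible, with an analytic constitutive law and a stable stress-free state. We construct a thin, smooth void with the topology of a ball, together with a suitable nonzero load, such that the perforated and intact bodies have exactly the same displacement and traction on the whole outer surface. The void can even be chosen to escape a one-parameter family of distinct experiments. For a void of thickness of order $h$, the load is of order $h$. We prove that this order is optimal through a visibility threshold involving the Korn constant of the void.

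---

Imaging from static surface data requires that different hidden geometries respond differently to the applied load. For voids in linear elastic bodies, this is guaranteed by uniqueness and stability theorems [2,3]. Mowlavi and Kamrin [1] motivate their reconstruction method by a much broader statement: one experiment determines the number and shapes of the voids whenever the governing equations are analytic and elliptic, large-deformation elasticity included.

Their argument uses the principle that a region with traction-free boundary is unstressed. This principle fails in nonlinear elasticity, as shown by everted spherical shells [4] and, within shell theories, by everted caps [5,6]. Eversion alone does not disprove the statement, however. To hide a void, the everted state of the missing material must continue, as an exact equilibrium without singularities, through the entire surrounding body. This is an overdetermined problem, and the Cauchy–Kowalevski theorem by itself solves it only in a thin collar.

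In this paper, we solve it in an arbitrary three-dimensional body. Earlier ways of concealing a hole from static loads reinforce its edge [7] or coat it with other materials [8]. The closest result we know is the recent counterexample of Wu and Yang [9] to uniqueness in acoustic scattering with one wave, which uses a resonant shell and an auxiliary reflector. Here the body consists of one prescribed material and contains one bare void.

The main ingredient is that boundary value problems on ellipsoids preserve polynomials. Khavinson and Shapiro [10] used this property to continue harmonic functions; see [11] for the Neumann problem. We combine it with the shallow-shell scaling [12] to solve the nonlinear equations in an algebra of functions that are holomorphic far beyond the void. Monneau [13] earlier obtained three-dimensional equilibria from plate solutions by an inverse function argument, without addressing continuation outside the plate.

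## Results

### Problem formulation

For a displacement $u$, let $F=I+\nabla u$ and $E=(F^TF-I)/2$. Let $T$ and $S=FT$ be the second and first Piola–Kirchhoff stresses, in units of Young's modulus. Throughout, the material is homogeneous and isotropic, and its law is analytic near the stress-free reference state. It is either compressible, with Poisson's ratio $-1<\nu<1/2$, or incompressible, with $\nu=1/2$. This includes the neo-Hookean material of [1]. Near the reference state, equilibria satisfy (see Materials and methods)

$$\operatorname{div}S=0,\qquad E=\hat E(T)=\mathbb AT+O(|T|^2),\qquad \mathbb AT=(1+\nu)T-\nu(\operatorname{tr}T)I. \tag{1}$$

We call $\sup(|\nabla u|+|T|)$ the *amplitude* of an equilibrium.

Let the intact body occupy a bounded Lipschitz domain $\Omega\subset\mathbb R^3$. A void $D\Subset\Omega$ is *invisible* in an equilibrium of the intact body if $Sn=0$ on $\partial D$. The same fields are then an equilibrium of the perforated body $\Omega\setminus\bar D$, with the same displacement and traction on $\partial\Omega$. Under the analyticity hypotheses of [1], the continuation step of their argument shows that this is the only way for these two bodies to give the same data.

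Write $x=(x',x_3)$. By a choice of origin and unit of length, we may assume that $\Omega$ contains the closed disk $\{|x'|\le1,\ x_3=0\}$.

**Theorem 1.** *There are $c,C,h_0>0$, depending on $\Omega$ and the material, with the following property. For every $0<h<h_0$ there are a void*

$$D_h=\{x:\ |x'|^2+(x_3/h-m(x'))^2<1\}\Subset\Omega, \tag{2}$$

*with $m$ radial, analytic and $\|m\|_{C^2(|x'|\le1)}\le C$, and an analytic equilibrium $(u,T)$ of the intact body such that:*

*(a) $D_h$ is invisible;*

*(b) the amplitude is at most $Ch$, the deformation $x+u$ is injective, and $\sup_{\partial\Omega}|Sn|\ge ch$;*

*(c) in both the intact and the perforated body, every equilibrium of amplitude at most $c$ with displacement $u$ on $\partial\Omega$ has displacement $u$ everywhere.*

The void is analytically diffeomorphic to a ball and has volume $4\pi h/3$. By (c), the equilibrium is the ordinary small response of each body to the imposed boundary displacement.

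**Theorem 2.** *In Theorem 1, the function $m$ can be chosen, depending on $h$, so that (a)–(c) hold for the same void and a continuous one-parameter family of equilibria. No two of the boundary deformations $(x+u)|_{\partial\Omega}$ differ by a rigid motion.*

To state the converse, write $e(\zeta)=\operatorname{sym}\nabla\zeta$. For a bounded Lipschitz domain $D$, let $C_K(D)$ be the best constant in Korn's inequality

$$\min_{A\text{ skew}}\|\nabla\zeta-A\|_{L^2(D)}\le C_K(D)\|e(\zeta)\|_{L^2(D)}.$$

Let $\gamma(D)$ be the infimum of $\int_D\mathbb A\sigma:\sigma$ over symmetric fields $\sigma$ of unit $L^2$ norm that are orthogonal to every $e(\zeta)$. For a compressible material, $\gamma(D)\ge\min(1+\nu,1-2\nu)$ for all $D$.

**Theorem 3.** *There is $c_0>0$, depending only on the material, with the following property. If a Lipschitz void $D$ is invisible in an analytic equilibrium whose amplitude on $D$ is at most $c_0\gamma(D)/C_K(D)$, then $T\equiv0$ in $\Omega$. The voids of Theorems 1 and 2 satisfy $\gamma(D_h)/C_K(D_h)\ge c'h$, with $c'>0$ independent of $h$.*

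The loads in Theorems 1 and 2 and the threshold in Theorem 3 are therefore optimal up to factors independent of $h$.

### General framework

We first seek a stressed, traction-free state of the material that would fill $D_h$. Let $\mathbb B$ be the unit ball and $H=\operatorname{diag}(1,1,h)$. Parameterize $D_h$ by

$$x=z+hm(z')e_3,\qquad z=H\xi,\qquad \xi\in\mathbb B.$$

Then $\partial x/\partial z=G=I+hN$, where $N=e_3\otimes\nabla m$, and $\det G=1$.

Write $\nabla_hU=(\nabla_\xi U)H^{-1}$. Let $\Pi_h$ be the orthogonal projection, among symmetric fields in $L^2(\mathbb B)$, onto

$$\mathcal E_h=\{\operatorname{sym}\nabla_hU:\ U\in H^1(\mathbb B;\mathbb R^3)\}.$$

Define $K_h\kappa$ as the unique field $\nabla_hU$ that has symmetric mean and satisfies $\operatorname{sym}\nabla_hU=h\Pi_h\kappa$.

Our unknown is $\psi=(\kappa,\sigma)$ with $\kappa\in\mathcal E_h$. We set

$$\Gamma=K_h\kappa,\qquad \nabla_zu=h\Gamma,\qquad T=h^2G\sigma G^T.$$

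Since $FG=G+h\Gamma$, the constitutive law becomes

$$\kappa+\operatorname{sym}(N^T\Gamma)+\tfrac12\Gamma^T\Gamma=\mathbb A_h(\sigma):=h^{-2}G^T\hat E(h^2G\sigma G^T)G. \tag{3a}$$

Since $SG^{-T}=h^2(I+h(N+\Gamma))\sigma$, equilibrium with zero traction, tested against the gradients $K_h\tilde\kappa$, becomes

$$\Pi_h\sigma+K_h^*[(N+\Gamma)\sigma]=0, \tag{3b}$$

where $K_h^*$ is the $L^2$ adjoint.

We work with fields equivariant under a group $\mathcal G$ acting on $\xi'$. This is either $O(2)$ or the dihedral group of order $2n$, $n\ge2$, containing $\xi_2\mapsto-\xi_2$. All operators above respect this symmetry. Every $\mathcal G$-invariant matrix is symmetric, so the remaining tests, against constant skew matrices, hold automatically. Thus (3) describes exact traction-free equilibria of $D_h$.

### A prototypical example

As $h\to0$, system (3) reduces to the equations of a shallow shell whose thickness tapers to zero. We choose the shell so that its mirror image carries no bending moment at the rim. The use of tapering to avoid an edge layer goes back to Mansfield [14]. The simplest choice is a Gaussian cap,

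$$m(x')=\frac{\Lambda}{2(1+\nu)}\,e^{-(1+\nu)|x'|^2/2}+O(\Lambda^{-1}),$$

where $\Lambda$ is large and is fixed before $h$. The Gaussian has no complex zeros, which allows the everted state to be continued arbitrarily far as $\Lambda$ grows. This gives Theorem 1.

For other profiles, the everted state undergoes a bifurcation that breaks its axial symmetry. Rotating the resulting field about the axis of the void, with $\Omega$ held fixed, gives Theorem 2. The proofs are in the Supplementary Information.

## Discussion

The data of the two bodies coincide exactly. No reconstruction method can therefore decide from these experiments whether the number of voids is zero or one. The uniqueness theorem of [1] fails in finite elasticity, and no smallness condition on the load that is independent of the void restores it. Neither does merely requiring a large number of distinct experiments.

The noise analysis of [1], carried out in linear elasticity, favors larger loads. In finite elasticity the dependence on the load is not monotone: $D_h$ cannot be invisible under nonzero loads much weaker than $h$, yet it is invisible under a load of order $h$. Theorem 3 and part (c) of Theorem 1 use energy arguments in the tradition of uniqueness at small strain [15,16].

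Our loads are designed together with the void, and the voids are thin. We make no claim about a load fixed in advance, such as uniform tension, or about plane strain. The linear theory and the numerical reconstructions of [1] are unaffected.

## Materials and methods

### Constitutive laws

A compressible material has $T=\hat T(E)$, with $\hat T$ analytic and isotropic, $\hat T(0)=0$ and $D\hat T(0)=\mathbb A^{-1}$.

An incompressible material has $\det(I+2E)=1$ and $T=\hat T(E)-p(I+2E)^{-1}$. Here $\hat T$ is analytic and isotropic, $\hat T(0)=0$, and $D\hat T(0)E=2E/3$ for trace-free $E$. The neo-Hookean law is $\hat T(E)=(I-(I+2E)^{-1})/3$.

In both cases the inverse function theorem, applied to $E\mapsto T$ or $(E,p)\mapsto T$, gives (1). Any two sufficiently small states also satisfy

$$(T-\tilde T):(E-\tilde E)\ge c|E-\tilde E|^2. \tag{4}$$

This is immediate in the compressible case. In the incompressible case, expanding $\log\det(I+2E)=0$ about either state gives $(I+2E)^{-1}:(E-\tilde E)=O(|E-\tilde E|^2)$, and likewise with the states exchanged. The pressure and trace terms are then absorbed.

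### Notation

We write $r=|\xi'|$, $s=r^2$, $t=\sqrt{1-s}$ and $a\odot b=\operatorname{sym}(a\otimes b)$. Unlabeled norms are $L^2$ norms. The in-plane compliance $\mathbb A'\sigma=(1+\nu)\sigma-\nu(\operatorname{tr}\sigma)I_2$ is positive definite on symmetric $2\times2$ matrices. For a function $w(\xi')$ we put

$$M(w)=\mathbb A'^{-1}D^2w=\frac{(1-\nu)D^2w+\nu(\Delta w)I_2}{1-\nu^2}.$$

---

# Supplementary Information

## I. Existence of invisible voids

### A. Useful lemmas

We use four classical facts.

- **Lemma 1 (Korn's inequality [17]).** If a domain of diameter $d_1$ is star-shaped with respect to a ball of radius $d_2$, its Korn constant is bounded in terms of $d_1/d_2$.
- **Lemma 2 ([18]).** On a smooth bounded convex domain, the solution of $\Delta\omega=f$ with zero boundary values satisfies $\|D^2\omega\|\le\|f\|$.
- **Lemma 3 (Markov's inequality [19]).** A polynomial $f$ of degree $d$ satisfies $\sup_{\mathbb B}|\nabla f|\le d^2\sup_{\mathbb B}|f|$. Consequently $\sup_{\mathbb B}|f|\le C(1+d)^3\|f\|$.
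- **Lemma 4 (Cauchy–Kowalevski theorem [20]).** Consider $\partial_3\mathbf w=\sum_{\alpha=1}^2B_\alpha(\mathbf w)\partial_\alpha\mathbf w$, with $B_\alpha$ holomorphic near $0$. There are $c_*\in(0,1)$ and $\delta_*,C_*>0$ such that, for every $\rho$, data on $z_3=0$ that are holomorphic and bounded by $\delta\le\delta_*$ for $|z_1|,|z_2|<\rho$ have a unique holomorphic solution on $\max|z_i|<c_*\rho$. This solution is bounded by $C_*\delta$.

Lemma 4 is the method of majorants for $\rho=1$, followed by a dilation. The bound linear in $\delta$ follows from Schwarz's lemma applied to a complex multiplier of the data.

### B. Setup

Let $P_d$ be the $L^2(\mathbb B)$ projection onto the polynomials of degree at most $d$ that are orthogonal to all polynomials of lower degree. It acts componentwise on fields. Fix $\rho\ge1$, put $R=6\rho$, and define the Banach space $X$ by

$$\|f\|_X=\sum_{d\ge0}(1+d)^3R^d\|P_df\|.$$

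**Lemma 5.** *We have $\|fg\|_X\le C\|f\|_X\|g\|_X$. Every $f\in X$ extends holomorphically to $\max|\xi_i|<\rho$, where $|f|\le C\|f\|_X$.*

*Proof.* Any polynomial $f$ of degree at most $d$ satisfies $\|f\|_X\le C(1+d)^3R^d\|f\|$. For $d\le k$, Lemma 3 therefore gives

$$\|P_df\,P_kg\|_X\le C(1+k)^3R^{d+k}(1+d)^3\|P_df\|\|P_kg\|.$$

Summing proves the first claim.

For the second, expand $P_df$ in products of Chebyshev polynomials on the cube $[-\frac12,\frac12]^3\subset\mathbb B$. There are at most $(1+d)^3$ terms, with coefficients at most $8\sup_{\mathbb B}|P_df|$. Each product is bounded by $(5\rho)^d$ on the polydisk. Since $R>5\rho$, the claim follows. ∎

Let $\mathcal E_0$ be the orthogonal sum of three closed spaces of symmetric fields:

- the *transverse* fields, whose in-plane block vanishes;
- the *membrane* fields, the closure of the in-plane fields $e(V)$ with $V(\xi')$ polynomial;
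- the *bending* fields, the closure of the in-plane fields $-\xi_3D^2w$ with $w(\xi')$ polynomial.

Let $\Pi_0$ be the orthogonal projection onto $\mathcal E_0$.

**Lemma 6.** *The operators $\Pi_h$ and $K_h$ commute with every $P_d$. As $h\to0$, on both $L^2$ and $X$, we have $\Pi_h\to\Pi_0$ strongly, while $K_h\to K_0$ and $K_h^*\to K_0^*$ in operator norm. The limits $K_0$ and $K_0^*$ are compact, and*

$$K_0\kappa=e_3\otimes\nabla w-\nabla w\otimes e_3, \tag{5}$$

*where $-\xi_3D^2w$ is the bending part of $\Pi_0\kappa$ and $\int_{\mathbb B}\nabla w=0$.*

*Proof. Commutation.* Suppose that a vector polynomial $Z$ of degree at most $d$ is orthogonal to the gradients of all polynomials of degree at most $d+1$. Testing with $(1-|\xi|^2)\operatorname{div}Z$ gives $\operatorname{div}Z=0$. Testing next with $Z\cdot\xi$ gives $Z\cdot\xi=0$ on $\partial\mathbb B$. Hence $Z$ is orthogonal to all gradients.

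It follows that $P_0+\dots+P_d$, and so each $P_d$, maps gradients to gradients. Thus the self-adjoint operator $P_d$ preserves $\mathcal E_h$, and it commutes with $\Pi_h$ and then with $K_h$. An operator commuting with all $P_d$ has the same norm on $L^2$ and on $X$, namely the supremum of the norms of its finite-dimensional blocks.

*Fixed degree.* Write $K_h\kappa=\nabla_hU$ with $U=(hv_1,hv_2,v_3)$. Then

$$\Pi_h\kappa=H^{-1}e(v)H^{-1},\qquad K_h\kappa=hH^{-1}(\nabla v)H^{-1}.$$

Korn's inequality on $\mathbb B$ gives $\|\nabla v\|\le C\|\kappa\|$. Comparing entries, with $\nabla'=(\partial_1,\partial_2,0)$, we obtain

$$\|K_h\kappa-(e_3\otimes\nabla'v_3-\nabla'v_3\otimes e_3)\|\le Ch\|\kappa\|. \tag{6}$$

For bounded $\kappa$ of bounded degree, every limit of $v$ modulo constants satisfies $e_{i3}(v)=0$. It therefore has the form $(V-\xi_3\nabla w,w)$, and the corresponding limit of $\Pi_h\kappa$ has in-plane block $e(V)-\xi_3D^2w$.

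Conversely, any polynomial $\kappa$ with such an in-plane block is approximated to $O(h)$, without increasing its degree, by taking

$$v_\alpha=V_\alpha-\xi_3\partial_\alpha w+2h\int_0^{\xi_3}\kappa_{\alpha3},\qquad v_3=w+h^2\int_0^{\xi_3}\kappa_{33}.$$

This proves convergence on each block, with the stated limits.

*High degree.* We approximate the rotation by local constants, as in [21]. Fix $0<\eta<1$ and let $h\le\eta$. Cover the closed unit disk, with bounded overlap, by disks of radius $\eta$ centered in it. Let $\mathbb B_i$ be the part of $\mathbb B$ that projects into the $i$th disk. Its half-height $t_i$ lies in $[\sqrt\eta,1]$, so $h_i=\eta/t_i$ lies in $[\eta,\sqrt\eta]$.

The set $\operatorname{diag}(1,1,h_i)\mathbb B_i$ is convex and has diameter at most $3\eta$. Its closure contains a horizontal disk of radius $\eta/2$ at height $0$ and points at heights $\pm\eta$. It therefore contains a ball of radius $c\eta$. Lemma 1, applied there to $(h_iv_1,h_iv_2,v_3)$, gives constant vectors $c_i$ with

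$$\|\nabla'v_3-c_i\|_{L^2(\mathbb B_i)}\le Ch_i\|\Pi_h\kappa\|_{L^2(\mathbb B_i)},$$

where we used $h\le h_i$.

By (6), $K_h\kappa$ is thus within $C\sqrt\eta\|\kappa\|$ of a finite-dimensional space of piecewise constant fields that depends only on $\eta$. On that space, $P_d\to0$ in norm as $d\to\infty$. Since $K_hP_d=P_dK_h$,

$$\limsup_{d\to\infty}\ \sup_{h\le\eta}\|K_hP_d\|\le C\sqrt\eta.$$

Together with convergence on each block, this proves norm convergence and compactness. ∎

For $h\ge0$, with $\mathbb A_0=\mathbb A$, define

$$\begin{aligned}
\mathcal L_h\psi&=\big(\Pi_h\kappa-\mathbb A\sigma,\ \ \Pi_h\sigma+(I-\Pi_h)\kappa\big),\\
\mathcal N_h(\psi)&=\big(\operatorname{sym}(N^T\Gamma)+\tfrac12\Gamma^T\Gamma+\mathbb A\sigma-\mathbb A_h(\sigma),\ \ K_h^*[(N+\Gamma)\sigma]\big).
\end{aligned}$$

The range of $K_h^*$ lies in $\mathcal E_h$. Hence $\mathcal L_h\psi+\mathcal N_h(\psi)=0$ is equivalent to (3) together with $\kappa\in\mathcal E_h$.

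**Lemma 7.** *The operators $\mathcal L_h$ have uniformly bounded inverses on $L^2$ and $X$. The maps $\Phi_h=I+\mathcal L_h^{-1}\mathcal N_h$ converge to $\Phi_0$ in $C^1$ on bounded subsets of $X$, uniformly for $N$ in a compact subset of $X$.*

*Proof.* Let $h>0$ and $\sigma\perp\mathcal E_h$. Apply Lemma 2 on $H\mathbb B$ with $f=\operatorname{tr}\sigma$. Then

$$0=\int\sigma:D_z^2\omega=\tfrac13\|\operatorname{tr}\sigma\|^2+\int\operatorname{dev}\sigma:D_z^2\omega. \tag{7}$$

Hence $\|\operatorname{tr}\sigma\|\le3\|\operatorname{dev}\sigma\|$, and

$$\int\mathbb A\sigma:\sigma\ge(1+\nu)\|\operatorname{dev}\sigma\|^2\ge\tfrac14(1+\nu)\|\sigma\|^2.$$

Strong convergence of the projections extends this bound to $h=0$.

In the equation $\mathcal L_h\psi=(f_1,f_2)$, the second component determines $\Pi_h\sigma$ and $(I-\Pi_h)\kappa$. The first then determines $(I-\Pi_h)\sigma$, by the coercivity just proved, and finally $\Pi_h\kappa$. The inverses are therefore uniformly bounded. They commute with the $P_d$ and converge strongly.

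By Lemmas 5 and 6 and the power series of $\hat E$, we have $\mathcal N_h\to\mathcal N_0$ in $C^1$ on bounded sets. For bounded $\psi$ and $\dot\psi$, the values $\mathcal N_0(\psi)$ and $D\mathcal N_0(\psi)\dot\psi$ lie in a compact set. On that set $\mathcal L_h^{-1}$ converges uniformly. ∎

### C. The everted state

We now construct axisymmetric zeros of $\Phi_0$. In this subsection, primes on scalar functions denote $d/ds$. Put $W=m+w$ and seek

$$\nabla w=b(s)\xi',\qquad \nabla W=a(s)\xi',\qquad \sigma=\Sigma(\xi')-\xi_3M(w),$$

with $\sigma$ in-plane. Let $\kappa$ have in-plane block $e(V)-\xi_3D^2w$, and let $\kappa_{\alpha3}=0$ and $\kappa_{33}=-\nu\operatorname{tr}\sigma-\frac12|\nabla w|^2$. By (5) and integration in $\xi_3$, system (3) holds at $h=0$ provided that

$$\begin{gathered}
\operatorname{div}(t\Sigma)=0,\qquad \mathbb A'\Sigma=e(V)+b\left(a-\tfrac b2\right)\xi'\otimes\xi',\\
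\tfrac13\operatorname{div}(t^3M(w))=t\Sigma\nabla W.
\end{gathered}\tag{8}$$

No boundary terms arise, because $t=0$ at the rim.

For an arbitrary function $g(s)$, define

$$\Sigma_r=(1-s)g,\qquad q=2(1-s)g'-3g,\qquad \Sigma_\theta=\Sigma_r+sq,$$

$$\Sigma=\Sigma_\theta I_2-q\,\xi'\otimes\xi',\qquad V=(\Sigma_\theta-\nu\Sigma_r)\xi'.$$

Then $t\Sigma_\theta=\partial_r(rt\Sigma_r)$, which is the first equation of (8). The other two reduce to

$$b\left(a-\tfrac b2\right)=\mathsf Cg,\qquad \mathsf Lb=(1-\nu^2)(1-s)ga, \tag{9}$$

where $\mathsf Cg=-2(\Sigma_\theta-\nu\Sigma_r)'-(1+\nu)q$ and

$$\mathsf Lb=\tfrac43(1-s)(sb''+2b')-2sb'-(1+\nu)b=\frac{4(s^2t^3b')'}{3st}-(1+\nu)b. \tag{10}$$

Call a real entire function $\varphi(s)$ a *profile* if $\varphi'(1)=-(1+\nu)/2$. For $\beta_0=e^\varphi$, this condition says that $\mathsf L\beta_0(1)=0$. Hence

$$g_0=\frac{2\mathsf L\beta_0}{(1-\nu^2)(1-s)\beta_0} \tag{11}$$

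is entire. Let $\Sigma_\infty$ be the stress built from $g_0$, and let $\nabla W_\infty=\frac12\beta_0\xi'$.

**Lemma 8.** *For each profile and all large $\Lambda$, there are a radial $m$ with $\nabla m\in X$ and a zero $\psi^0\in X$ of $\Phi_0$ of the above form. They satisfy $b(0)=\Lambda\beta_0(0)$ and, on the unit disk,*

$$\nabla W=\Lambda\nabla W_\infty+O(\Lambda^{-1}),\quad \nabla m=-\Lambda\nabla W_\infty+O(\Lambda^{-1}),\quad \Sigma=\Sigma_\infty+O(\Lambda^{-2}). \tag{12}$$

*On a line segment of profiles, the construction is uniform and depends continuously on the profile.*

*Proof.* Put $\delta=\Lambda^{-2}$, $b=\Lambda\beta$, $g=g_0+\eta$ with $\eta\in\mathbb R$, and $a=\Lambda(\beta/2+\delta\,\mathsf Cg/\beta)$. The first equation of (9) then holds. It remains to solve

$$\mathsf L\beta=(1-\nu^2)(1-s)\,g\left(\frac\beta2+\delta\frac{\mathsf Cg}\beta\right),\qquad \beta(0)=\beta_0(0). \tag{13}$$

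At $\delta=0$, a solution is $(\beta,\eta)=(\beta_0,0)$.

Let $\mathcal Y_k$ be the space of real power series with norm $\sum_j(1+j)^k(2R^2)^j|\beta_j|$. Then $\mathcal Y_0$ is a Banach algebra in which $\beta_0$ is invertible. Thus (13) defines a smooth map from a neighborhood of $(\beta_0,0)$ in $\mathcal Y_2\times\mathbb R$ to $\mathcal Y_0\times\mathbb R$. We have

$$\mathsf Ls^j=c_js^{j-1}-(c_j+2j+1+\nu)s^j,\qquad c_j=\tfrac43j(j+1).$$

Since $2R^2>1$, a Neumann series inverts $\mathsf L:\mathcal Y_2\to\mathcal Y_0$. The other terms in the linearization of (13) are compact, so the linearization is Fredholm of index zero.

An element of its kernel satisfies

$$\mathsf L\dot\beta-\frac{\mathsf L\beta_0}{\beta_0}\dot\beta=\tfrac12(1-\nu^2)(1-s)\beta_0\dot\eta,\qquad \dot\beta(0)=0.$$

Multiply by $st\beta_0$. By (10), the left side becomes the derivative of $\frac43s^2t^3(\beta_0\dot\beta'-\beta_0'\dot\beta)$. Integration over $(0,1)$ gives $\dot\eta=0$. Then $\dot\beta/\beta_0$ is constant, and hence zero.

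The implicit function theorem now solves (13) with $(\beta,\eta)=(\beta_0,0)+O(\delta)$, uniformly on a compact segment of profiles. Finally, $\|s^j\|_X\le C(2R^2)^j$, so all the resulting fields belong to $X$. ∎

### D. Linearization

Let $\mathcal H$ be the Hilbert space of $\mathcal G$-equivariant bending fields. We identify its elements with functions $w$, modulo constants, that are locally $H^2$ in the open disk. Define the quadratic forms

$$\mathcal B(w)=\int_{\mathbb B}\xi_3^2M(w):D^2w,\qquad \mathcal S(w)=\int_{\mathbb B}\Sigma\nabla w\cdot\nabla w,$$

$$\mathcal M(w)=\min_{\epsilon\text{ membrane}}\int_{\mathbb B}\mathbb A'^{-1}(\epsilon+\nabla W\odot\nabla w):(\epsilon+\nabla W\odot\nabla w).$$

The form $\mathcal B$ is an equivalent squared norm on $\mathcal H$. By Lemma 6, $\mathcal S$ and $\mathcal M$ are compact.

We recall that an invertible operator $I+\mathcal C$, with $\mathcal C$ compact, has Leray–Schauder index $(-1)^k$. Here $k$ is the total algebraic multiplicity of the real eigenvalues of $\mathcal C$ below $-1$. The index is multiplicative and invariant under homotopies through such operators [22].

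**Lemma 9.** *On the $\mathcal G$-equivariant part of $X$, the operator $D\Phi_0(\psi^0)$ is invertible if $\mathcal Q=\mathcal B+\mathcal M+\mathcal S$ is nondegenerate. Its index is then $(-1)^k$, where $k$ is the Morse index of $\mathcal Q$.*

*Proof.* Put $\Theta=N+\Gamma$ at $\psi^0$, and $\dot\Gamma=K_0\dot\kappa$. Then $\mathcal L_0D\Phi_0(\psi^0)=\mathcal A_1+\mathcal A_2$, where

$$\mathcal A_1\dot\psi=\mathcal L_0\dot\psi+\big(\operatorname{sym}(\Theta^T\dot\Gamma),\,K_0^*[\Theta\dot\sigma]\big),\qquad \mathcal A_2\dot\psi=\big(0,\,K_0^*[\dot\Gamma\sigma]\big).$$

Suppose that $\mathcal A_1\hat\psi=\mathcal A_2\dot\psi$ in $L^2$, and let $\hat w,\dot w$ be given by (5). The second component shows that $\hat\kappa\in\mathcal E_0$. Testing it with transverse fields gives $\hat\sigma e_3=0$. The first component then gives

$$\hat\sigma=\mathbb A'^{-1}(\hat\epsilon+\nabla W\odot\nabla\hat w-\xi_3D^2\hat w),$$

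where $\hat\epsilon$ is the membrane part of $\hat\kappa$. It also determines the transverse part of $\hat\kappa$. Testing the second component with membrane fields shows that $\hat\epsilon$ is the minimizer in $\mathcal M(\hat w)$. Thus $\hat w$ determines $\hat\psi$. Testing with bending fields gives

$$(\mathcal B+\mathcal M)(\hat w,\cdot)=\mathcal S(\dot w,\cdot). \tag{14}$$

Taking $\dot\psi=0$ shows that $\mathcal A_1$ is injective. As a compact perturbation of $\mathcal L_0$, it is invertible on $L^2$ and on $X$. The same holds with $\Theta$ replaced by $\mu\Theta$ for $0\le\mu\le1$, so $\mathcal L_0^{-1}\mathcal A_1$ has index $1$.

It remains to consider $I+\mathcal C$, where $\mathcal C=\mathcal A_1^{-1}\mathcal A_2$ is compact on both spaces. Its nonzero eigenvalues have the same multiplicities on both. Indeed, $X\subset L^2$ gives one inequality between the dimensions of the generalized eigenspaces, and density of $X$ gives the reverse inequality for the adjoints.

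Since $\mathcal C$ factors through $\mathcal H$, these eigenvalues and multiplicities are those of the map $\dot w\mapsto\hat w$ in (14). That map is self-adjoint for $\mathcal B+\mathcal M$. It has eigenvalue $-1$ exactly when $\mathcal Q$ is degenerate, and its eigenvalues below $-1$ count the negative directions of $\mathcal Q$. ∎

Define $\mathcal M_\infty$ and $\mathcal S_\infty$ using $W_\infty$ and $\Sigma_\infty$, and let $\mathcal I=\ker\mathcal M_\infty$. Saint-Venant's compatibility condition shows that each $w\in\mathcal I$ solves $\operatorname{cof}D^2W_\infty:D^2w=0$. All our forms are rotation invariant, so they split over Fourier modes. For a mode $f(r)\cos j\theta$, the equation reads

$$f_{rr}+(1+\chi)\left(\frac{f_r}r-\frac{j^2f}{r^2}\right)=0,\qquad \chi(r)=2s\varphi'(s). \tag{15}$$

For $j=0$, we get $f_r=\text{const}/(r\beta_0)$, and local $H^2$ regularity forces $f_r=0$. For $j\ge2$, the exponents at the origin are $\pm j$, so only multiples of the solution $f_j\sim r^j$ occur. Conversely, $w_j=f_j\cos j\theta$ is smooth on the closed disk and satisfies the compatibility condition, so $\mathcal M_\infty(w_j)=0$.

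Thus $\mathcal I=\{0\}$ for $\mathcal G=O(2)$. For the dihedral group, $\mathcal I$ is the closed span of $w_n,w_{2n},\dots$. Put

$$Q_j(\varphi)=(\mathcal B+\mathcal S_\infty)(w_j),\qquad j\ge2.$$

The $w_j$ are $\mathcal B$-orthogonal and $K_0$ is compact, so $Q_j(\varphi)>0$ for all large $j$.

**Lemma 10.** *For $\mathcal G=O(2)$, the form $\mathcal Q$ is positive definite for all large $\Lambda$, uniformly on a segment of profiles. For the dihedral group, suppose that none of $Q_n,Q_{2n},\dots$ vanishes and that exactly $k$ are negative. Then $\mathcal Q$ is nondegenerate with Morse index $k$ for all large $\Lambda$.*

*Proof.* Let $\mathcal I_-$ be the span of the $w_j\in\mathcal I$ with $Q_j<0$. By (12), $\mathcal M\le C\Lambda^{-2}\mathcal B$ on $\mathcal I$. Hence $\mathcal Q$ is negative definite on $\mathcal I_-$ for large $\Lambda$. It suffices to prove that $\mathcal Q$ is positive definite on $\mathcal H_+$, the $(\mathcal B+\mathcal S_\infty)$-orthogonal complement of $\mathcal I_-$.

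Otherwise, along a sequence $\Lambda\to\infty$, there are $w_\Lambda\in\mathcal H_+$ with $\mathcal B(w_\Lambda)=1$ and $\mathcal Q(w_\Lambda)\le0$. Let $w$ be a weak limit. Since $\mathcal M(w_\Lambda)$ is bounded and $\Lambda^{-2}\mathcal M\to\mathcal M_\infty$ in norm, we have $w\in\mathcal I\cap\mathcal H_+$. Compactness gives $1+\mathcal S_\infty(w)\le0$. Hence $w\ne0$ and $(\mathcal B+\mathcal S_\infty)(w)\le0$. This is impossible, because $w$ contains only modes with $Q_j>0$.

For $O(2)$, the same argument applies along a convergent sequence of profiles, which gives the uniformity. ∎

### E. Proof of Theorem 1

**The state inside the void.** Take $\mathcal G=O(2)$ and $\varphi=-(1+\nu)s/2$. For any given $\rho$, Lemmas 8–10 provide $\Lambda$, $m$ and a zero $\psi^0$ of $\Phi_0$ with invertible derivative. By Lemma 7 and the contraction principle, $\Phi_h$ has, for small $h$, a unique zero $\psi^h$ in a fixed small ball about $\psi^0$. Moreover, $\psi^h\to\psi^0$ in $X$. This is an exact traction-free equilibrium of $D_h$.

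**Continuation.** In the coordinates $z$, put $Z=\nabla_zu$, $\vartheta=h\nabla m$ and $\tilde S=SG^{-T}$. Then $G=I+e_3\otimes\vartheta$, $F=I+ZG^{-1}$ and $\operatorname{div}_z\tilde S=0$. Let

$$\mathbf w=(Ze_1,\ Ze_2,\ \tilde Se_3,\ \vartheta).$$

The map $(Z,T,\vartheta)\mapsto(\mathbf w,E-\hat E(T))$ is a local analytic diffeomorphism at $0$. Indeed, both spaces have dimension 17, and an element of the kernel of the derivative satisfies $Ze_\alpha=0$, $Te_3=0$ and $\operatorname{sym}Z=\mathbb AT$. The in-plane block gives $\mathbb A'T=0$, so $T=0$ and then $Z=0$.

Consequently $Z$, $T$ and $\tilde S$ are analytic functions of $\mathbf w$ on small states. The equations

$$\partial_3(Ze_\alpha)=\partial_\alpha(Ze_3),\qquad \partial_3(\tilde Se_3)=-\sum_{\alpha=1}^2\partial_\alpha(\tilde Se_\alpha),\qquad \partial_3\vartheta=0$$

have the form in Lemma 4, with coefficients depending only on the material.

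Choose $\ell$ with $\bar\Omega\subset\{|x|<\ell\}$, and take $\rho=4\ell/c_*$ in the first step. By Lemma 5, the values of $\mathbf w$ on $z_3=0$ are holomorphic and $O(h)$ on the polydisk of radius $\rho$. Lemma 4 continues $\mathbf w$ to $\max|z_i|<4\ell$, with size $O(h)$. The continuation agrees with the original field near $0$, hence throughout $H\mathbb B$. All equations, including $\operatorname{curl}Z=0$, persist by the identity theorem.

We obtain an equilibrium on $|x|<2\ell$, normalized by $u(0)=0$. Each derivative of $u$ and $T$ is $O(h)$ there, by Cauchy's estimates. This proves (a) and the amplitude bound. The deformation is injective because $\sup|\nabla u|<1$ on a convex set.

**Size of the traction.** Suppose that $h^{-1}\sup_{\partial\Omega}|Sn|\to0$ along a sequence. A subsequence of $(u,T)/h$ converges smoothly to a solution of

$$e(u^*)=\mathbb AT^*,\qquad \operatorname{div}T^*=0,\qquad T^*n=0\ \text{ on }\partial\Omega.$$

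Integration by parts gives $\int_\Omega\mathbb AT^*:T^*=0$, so $\operatorname{dev}T^*=0$. Equilibrium and the boundary condition then give $T^*=0$. At the center of the void, however,

$$h^{-1}\partial_{x_3}T=\partial_{\xi_3}\sigma(0)\longrightarrow-\frac{b(0)}{1-\nu}I_2\ne0.$$

This contradiction completes the proof of (b).

**Uniqueness of the response.** We first show that

$$\|\nabla\zeta\|_{L^2(\Omega\setminus\bar D_h)}\le C\|e(\zeta)\|_{L^2(\Omega\setminus\bar D_h)}\quad\text{if }\zeta=0\text{ on }\partial\Omega, \tag{16}$$

with $C$ independent of $h$. Passing to $z$ multiplies gradients by $I+O(h)$. It therefore suffices to treat fields defined outside the convex set $H\bar{\mathbb B}$ that vanish for $|z|>2\ell$.

Let $b_1,\dots,b_6$ be the closed unit balls centered at $\pm10\ell e_i$. Let $O_k$ consist of the points $|z|<12\ell$ for which the convex hull of $\{z\}\cup b_k$ misses $H\bar{\mathbb B}$. Every open half-space meeting $\{|z|\le2\ell\}$ contains some $b_k$. By separation, the $O_k$ therefore cover the part of this ball outside the ellipsoid. Each $O_k$ is star-shaped with respect to $b_k$. Lemma 1 applies, and the skew constant is controlled because $\zeta=0$ on $b_k$. Summing over $k$ proves (16).

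Now take two equilibria of amplitude at most $\varepsilon$ with the same outer displacement, and put $\zeta=u-\tilde u$. By (4),

$$(S-\tilde S):\nabla\zeta=(T-\tilde T):(E-\tilde E)+\tfrac12(T+\tilde T):\nabla\zeta^T\nabla\zeta\ \ge\ c|e(\zeta)|^2-C\varepsilon|\nabla\zeta|^2.$$

The left side integrates to zero. By (16), $\zeta=0$ once $\varepsilon$ is below a constant independent of $h$. For the intact body, use Korn's inequality in $H_0^1(\Omega)$ instead. This proves (c). ∎

## II. A continuum of experiments

### A. Changing the index

**Lemma 11.** *There are profiles $\varphi_0,\varphi_1$ for which no $Q_j$, $j\ge2$, vanishes and $Q_2(\varphi_0)>0>Q_2(\varphi_1)$.*

*Proof.* Write $f=f_j$, $y=f_r-j^2f/r$ and $J=y^2-j^2(j^2-1)f^2/r^2$. Equation (15) becomes

$$f_r=y+\frac{j^2f}r,\qquad y_r=-(1+j^2+\chi)\frac yr-j^2(j^2-1)\frac f{r^2}. \tag{17}$$

Using $t\Sigma_\theta=\partial_r(rt\Sigma_r)$ and integrating by parts, we get $\mathcal S_\infty(w_j)=2\pi\int_0^1rt\Sigma_{\infty,r}J\,dr$. By (10) and (11),

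$$(1-\nu^2)rt\Sigma_{\infty,r}=\frac{2(r^2t^3\chi)_r}{3r^2}+\frac{2t^3\chi^2}{3r}-2(1+\nu)rt.$$

A second integration by parts, together with $f_{rr}=-(1+\chi)y/r$, gives

$$\begin{aligned}
\frac{1-\nu^2}{2\pi}Q_j={}&\int_0^1\frac{rt^3}3\Big[\big((1+\chi)^2-2\nu(1+\chi)+1\big)\frac{y^2}{r^2}+2(1-\nu)j^2\big((f/r)_r\big)^2\Big]dr\\
&+\int_0^1\Big[-\tfrac23r^2t^3\chi\,(J/r^2)_r+\frac{2t^3\chi^2J}{3r}-2(1+\nu)rtJ\Big]dr.
\end{aligned}\tag{18}$$

This formula contains no derivative of $\chi$, and it makes sense whenever $\chi/r^2$ is bounded and measurable. To see this, put $\mathbf f=(r^{-j}f,\,r^{1-j}y)$. Then (17) reads $r\mathbf f_r=A_j\mathbf f-(0,\chi\mathbf f_2)$, where the constant matrix $A_j$ has eigenvalues $0$ and $-2j$. The regular solution satisfies

$$\mathbf f(r)=(1,\,j-j^2)-\int_0^r(r/\tilde r)^{A_j}\,(0,\chi\mathbf f_2)(\tilde r)\,\frac{d\tilde r}{\tilde r},$$

a Volterra equation with bounded kernel. It follows that $Q_j$ is analytic along lines in $\chi$, and continuous under bounded almost-everywhere convergence of $\chi/r^2$.

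Every bounded measurable function is a bounded almost-everywhere limit of functions $2\varphi'(r^2)$, with $\varphi$ a polynomial profile. We may therefore look for signs of $Q_j$ in this larger class.

For $\chi=0$, we have $f=r^j$ and $J=-2j^2(j-1)r^{2j-2}$. Both integrals in (18) are positive. Thus each $Q_j$ is positive at some profile.

Next take $j=2$, with $\chi=0$ on $[0,\frac12)$ and $\chi=k>1$ on $[\frac12,1]$. On the second interval, (17) gives

$$(f^2+y^2)_r+2ky^2/r\le C(f^2+y^2).$$

Hence $f$, $y$, $f_r$ and $k\int_{1/2}^1y^2\,dr$ are bounded independently of $k$. Since $f(\frac12)=\frac14$, we have $f\ge\frac18$ on a fixed interval to the right of $\frac12$. Also $|J_r|\le C(1+ky^2)$. Every term of (18) is therefore $O(k)$, except

$$-8k^2\int_{1/2}^1t^3f^2r^{-3}\,dr\le-ck^2.$$

Thus $Q_2$ is negative at some profile.

With locally uniform convergence, the profiles form a complete metrizable affine space. Each set $\{Q_j\ne0\}$ is open, and it is dense by analyticity along lines. By Baire's theorem, the intersection of these sets meets both of the nonempty open sets $\{Q_2>0\}$ and $\{Q_2<0\}$. ∎

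### B. Proof of Theorem 2

**A path of symmetric states.** Let $n$ be the largest $j$ with $Q_j(\varphi_0)Q_j(\varphi_1)<0$, and use the dihedral group of order $2n$. Put $\varphi_\tau=(1-\tau)\varphi_0+\tau\varphi_1$ for $0\le\tau\le1$. Fix $\rho$ as before, and then fix $\Lambda$ large.

Lemmas 8–10 give a continuous path $(m_\tau,\psi_\tau^0)$ of axisymmetric zeros of $\Phi_0$. The derivative is invertible in the $O(2)$ class for all $\tau$. In the dihedral class, it is invertible at $\tau=0$ and $\tau=1$, with opposite indices by the choice of $n$.

For small $h$, Lemma 7 gives a continuous path $\psi_\tau^h$ of axisymmetric zeros of $\Phi_h$, converging uniformly to $\psi_\tau^0$. Each is the only axisymmetric zero in a ball of fixed radius.

**Symmetry breaking.** We use Krasnosel'skii's degree argument [22]. Let $P=P_0+\dots+P_d$. By compactness, we can choose $d$ so that $\|(I-P)(D\Phi_0(\psi_\tau^0)-I)\|\le\frac14$ for all $\tau$. For small $h$, the corresponding norm for $D\Phi_h(\psi_\tau^h)$ is at most $\frac12$.

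Near the path, we can therefore solve $(I-P)\Phi_h=0$ for $(I-P)\psi$ in terms of $\tau$ and $\mathbf y=P(\psi-\psi_\tau^h)$. There remains a finite-dimensional equation $\Psi(\tau,\mathbf y)=0$, with $\Psi(\tau,0)=0$.

The matrix $D_{\mathbf y}\Psi(\tau,0)$ is the Schur complement of the high-degree block of $D\Phi_h$. At $h=0$ and $\tau=0,1$, block elimination shows that the sign of its determinant is the Leray–Schauder index. These two signs are opposite, and they remain so for small $h$.

By homotopy invariance of the Brouwer degree, every sufficiently small sphere about $\mathbf y=0$ contains a zero of $\Psi(\tau,\cdot)$ for some $\tau$. We thus obtain $\tau=\tau(h)$ and a zero $\psi$ of $\Phi_h$ with $0<\|\psi-\psi_\tau^h\|_X<h$. By local uniqueness, $\psi$ is not axisymmetric.

**The family of experiments.** Continue this state to $|x|<2\ell$ as in Section I.E. Let $u_\theta(x)=R_\theta u(R_\theta^Tx)$, where $R_\theta$ is the rotation by $\theta$ about $e_3$, and rotate $T$ accordingly. The void is axisymmetric and the material is isotropic. The proofs of (a)–(c) therefore apply to every $u_\theta$, uniformly in $\theta$ and $\tau$.

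The field $\nabla u$ determines $T$ in $D_h$. In the incompressible case this is because equilibrium and the traction-free condition determine the pressure. Hence $\nabla u$ is not axisymmetric, and the rotations preserving it form a finite group. The fields $\nabla u_\theta$ are therefore distinct for $\theta$ in a short interval.

Suppose that two of the boundary deformations differ by a rigid motion, with rotation $\bar R$. Since $\partial\Omega$ is not contained in a plane, $\bar R=I+O(h)$. Part (c) for the intact body gives $F_\theta=\bar RF_{\theta'}$ in $\Omega$. By dihedral symmetry, both deformation gradients are symmetric at the origin, and they are positive definite. Uniqueness of the polar decomposition gives $\bar R=I$, so $\theta=\theta'$. ∎

## III. The visibility threshold

We prove the two assertions of Theorem 3 in turn.

**Weak loads.** Let $\varepsilon$ be the amplitude on $D$. Note that $C_K\ge1$ and $\gamma\le C$, so $\varepsilon C_K$ is small when $c_0$ is small. Compose the deformation with a rotation $I+O(\varepsilon)$ so that $F$ has symmetric mean over $D$. This leaves $T$ unchanged. By (1),

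$$|e(u)-\mathbb AT|\le C\varepsilon(|T|+|\nabla u|).$$

Korn's inequality and absorption give $\|\nabla u\|\le CC_K\|T\|$ on $D$.

Decompose $T=T_1+T_2$, where $T_1=e(\zeta)$ with $\|\nabla\zeta\|\le C_K\|T_1\|$, and $T_2$ is orthogonal to all linear strains. Invisibility gives $\int_D(I+\nabla u)T:\nabla\zeta=0$, and hence

$$\|T_1\|\le C\varepsilon C_K\|T\|.$$

The identity $\int_De(u):T_2=0$ gives

$$\gamma\|T_2\|\le C\|T_1\|+C\varepsilon C_K\|T\|.$$

Thus $\|T\|\le C\varepsilon C_K\gamma^{-1}\|T\|$. For small $c_0$, this forces $T=0$ in $D$, and then in $\Omega$ by analyticity.

**The constants of $D_h$.** Given $\zeta\in H^1(D_h)$, subtract an infinitesimal rotation so that $\nabla_z\zeta$ has symmetric mean. This is possible because $G$ has mean $I$. With $\kappa=h^{-1}\operatorname{sym}\nabla_z\zeta$, we have $\nabla_z\zeta=K_h\kappa$ and

$$G^Te(\zeta)G=h\big(\kappa+\operatorname{sym}(N^TK_h\kappa)\big).$$

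The operator $\mathcal T\kappa=\operatorname{sym}(N^TK_0\kappa)$ takes values in fields independent of $\xi_3$. These have no bending part, so $\mathcal T^2=0$ and $(I+\mathcal T)^{-1}=I-\mathcal T$. Lemma 6 now gives, for small $h$,

$$\|\nabla\zeta\|\le C\|\kappa\|\le Ch^{-1}\|e(\zeta)\|,$$

with all norms taken over $D_h$. Hence $C_K(D_h)\le C/h$.

Finally, let $\sigma$ be orthogonal to all linear strains on $D_h$. Take $\omega$ on $H\mathbb B$ as in (7), and test against $D_x^2\omega=e(\nabla_x\omega)$. Since $m$ is bounded in $C^2$ and $\|\nabla\omega\|\le C\|\operatorname{tr}\sigma\|$, we have

$$\|D_x^2\omega-D_z^2\omega\|\le Ch\|\operatorname{tr}\sigma\|.$$

Therefore $\|\operatorname{tr}\sigma\|\le3\|\operatorname{dev}\sigma\|+Ch\|\sigma\|$, which gives $\gamma(D_h)\ge(1+\nu)/5$ for small $h$. ∎
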